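# A dominating Bregman distance for iterative projection in an arbitrary convex body

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential projection methods can use a different Bregman distance for each constraint, provided that one further distance $D_h$ dominates them all. The range $\max h-\min h$ then bounds the total error of the iteration. We prove that every convex body $K$ in $R^J$ carries a continuous convex function $h$, of range at most $J\log2$, whose Bregman distance dominates the Fermi–Dirac distance of every affine measurement $K\to[0,1]$. The constant is best possible, and the box is extremal. The same function dominates one half of the Kullback–Leibler distance, or quantum relative entropy, of every normalized affine measurement, whatever the number of outcomes. The function need not be differentiable, and we do not claim that it is cheap to evaluate.

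We obtain a multiplicative row-action algorithm in any convex body whose Fermi–Dirac residuals, on consistent data, sum to at most $J\log2$. We also obtain an Azuma inequality in every $J$-dimensional normed space, with the scalar exponent and the factor $2^J$. For an arbitrary family of distances, we identify the least range of a dominating function as the best constant that any method can achieve in the basic error inequality of Byrne's multidistance algorithm.

## 1. Introduction

In image reconstruction and other inverse problems one looks for a vector that fits a list of linear measurements and lies in a convex set $K$ describing prior knowledge. This is an instance of the 'convex feasibility problem' (CFP). Bregman [4] solved it by successive projections in one generalized distance. Censor and Elfving [8] gave each constraint its own distance, in a simultaneous algorithm. Byrne [7] found a sequential algorithm with the same freedom, the 'multidistance successive generalized projection' (MSGP) method. Its hypothesis is that a single function $h$ *dominates* the individual functions $f_i$, that is, $D_h\ge D_{f_i}$. This inequality is now familiar as relative smoothness [1, 14].

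The performance of the method depends on $h$. The sum of the $f_i$ always dominates, but it grows with the number of constraints, and the steps shrink accordingly. The appropriate measure of size is the *range*, $\operatorname{osc}h=\sup_Kh-\inf_Kh$. We ask whether an $h$ of small range can be chosen from $K$ alone, before the measurements are known.

Call an affine map $e:K\to[0,1]$ a *scalar measurement*. The entropic distance tailored to it is $FD(e(x),e(z))$, where

$$FD(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$$

is the Fermi–Dirac distance. In the following cases a function dominating all these distances is well known.

**Example 1.** *For a simplex with $N$ vertices, take the negative Shannon entropy. Its range is $\log N$.*

**Example 2.** *For a polytope with $N$ vertices, minimize the negative entropy over the representations of $x$ as a mixture of vertices. The range is again $\log N$.*

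**Example 3.** *For a box in $R^J$, example 2 gives the negative Fermi–Dirac entropy, of range $J\log2$. A weighted form is used in [7] to impose bounds on pixels; see also [19].*

**Example 4.** *For the $n$ by $n$ density matrices, take the negative von Neumann entropy. Its range is $\log n$.*

The bound in example 2 tends to infinity as polytopes approach a curved body, even in the plane. Self-concordant barriers exist on every convex body [5, 15], but their range is infinite; with logarithmic barriers, mirror descent loses a logarithmic factor in its rate [9]. The regularizers of [18, 20] are designed to dominate powers of norms, not distances that are singular at the boundary. We know of no earlier bound on the range that depends only on the dimension.

Our main result, theorem 5.1, is that *range $J\log2$ suffices for every convex body in $R^J$*. No constraint set is worse than the box. The proof lifts functions of one variable to $K$ through an extremal problem for ellipsoids. Its closest relatives are John's ellipsoid [12] and the barriers of Vaidya [21] and of Lee and Sidford [13].

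In the next section we recall the MSGP method. We then show that the least range of a dominating function is an exact minimax value. Sections 4 and 5 contain the lifting and the main theorem, and section 6 treats other scalar distances. We close with applications to reconstruction and to martingales. A one-variable lemma is proved in the appendix.

## 2. Background

Throughout, $K\subset R^J$ is a *convex body*: a compact convex set with nonempty interior $S$. For a convex function $h$ on $K$, $x\in K$ and $z\in S$, let

$$D_h(x,z)=h(x)-h(z)-h'(z;x-z), \tag{2.1}$$

where $h'$ is the one-sided directional derivative. For differentiable $h$ this is the usual Bregman distance. We do not impose the sequential axioms listed in the appendix of [7]; for continuous Legendre functions they force $K$ to be a polytope [16].

A *family* $\mathcal F$ is a nonempty set of convex functions, each continuous on $K$ and differentiable on $S$. A bounded, lower semicontinuous convex function $h$ on $K$ *dominates* $\mathcal F$ if $D_h\ge D_f$ on $K\times S$ for all $f\in\mathcal F$. Equivalently, every $h-f$ is convex. We call $h$ *steep* if $h'(b;z-b)=-\infty$ for all boundary points $b$ and all $z\in S$.

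**Algorithm 2.1 (the MSGP algorithm in dual form).** *Let $h$ be steep and dominate $\mathcal F$, and let $\xi^0=0$. For $k=0,1,\ldots$, let $x^k$ minimize $h(x)-\langle\xi^k,x\rangle$ over $K$. Given $f_k\in\mathcal F$ and a function $d_k\ge0$ on $K$ that differs from $f_k$ by an affine function, set*

$$\xi^{k+1}=\xi^k-\nabla d_k(x^k). \tag{2.2}$$

Steepness ensures that $x^k\in S$. In [7], $d_k=D_{f_k}(\cdot,p^k)$, where $p^k$ is the $D_{f_k}$-projection of $x^k$ onto the current constraint set. Put

$$\Phi_k(x)=h(x)-h(x^k)-\langle\xi^k,x-x^k\rangle .$$

Then $\Phi_k(x)\ge D_h(x,x^k)\ge0$ and $\Phi_0\le\operatorname{osc}h$. The following inequality is essentially Byrne's.

**Proposition 2.1.** *For every $x\in K$,*

$$\Phi_k(x)-\Phi_{k+1}(x)\ge D_{f_k}(x,x^k)+d_k(x^{k+1})-d_k(x). \tag{2.3}$$

**Proof.** The left side equals $\Phi_k(x^{k+1})-\langle\nabla d_k(x^k),x-x^{k+1}\rangle$. Use $\Phi_k(x^{k+1})\ge D_{f_k}(x^{k+1},x^k)$ and $D_{f_k}=D_{d_k}$. □

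In particular, if $d_k=D_{f_k}(\cdot,p^k)$ with arbitrary $p^k\in S$, then

$$\sum_{k<N}\big[D_{f_k}(x,x^k)-D_{f_k}(x,p^k)\big]\le B \tag{2.4}$$

for all $N$ and all $x\in K$, with $B=\operatorname{osc}h$. When the $p^k$ are projections onto convex sets containing $x$, Bregman's inequality turns this into $\sum_kD_{f_k}(p^k,x^k)\le B$.

## 3. The least dominating function

Let $\Delta(\mathcal F)$ be the infimum of $\operatorname{osc}h$ over all $h$ dominating $\mathcal F$, with $\Delta(\mathcal F)=\infty$ if there are none.

By a *method* we mean any rule that selects $x^k\in S$ knowing $f_0,\ldots,f_k$ and $p^0,\ldots,p^{k-1}$. It may be randomized, in which case (2.4) is understood in expectation. A *labelled martingale* is an $S$-valued martingale $X_0,\ldots,X_N$ on a finite filtered probability space, with $X_0$ constant, together with functions $f_k\in\mathcal F$ determined by the history up to time $k$.

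**Theorem 3.1.** *For every family $\mathcal F$ the following numbers are equal:*

*(i) $\Delta(\mathcal F)$;*

*(ii) the supremum of $\mathbb E\sum_{k<N}D_{f_k}(X_{k+1},X_k)$ over all labelled martingales;*

*(iii) the infimum of those $B$ for which some method satisfies (2.4) for all $N$, all sequences $f_k\in\mathcal F$ and $p^k\in S$, and all $x\in K$.*

*If they are finite, the infimum in (i) is attained.*

**Proof.** If $h$ dominates $\mathcal F$, so does the steep function $h-\epsilon\sqrt{\operatorname{dist}(\cdot,\partial K)}$. Proposition 2.1 therefore gives (iii) $\le$ (i).

Next, run any method on a labelled martingale, with $p^k=X_{k+1}$ and $x=X_N$. The $k$th term of (2.4) is affine in $x$, so its mean is

$$\mathbb E D_{f_k}(X_{k+1},x^k)=\mathbb E D_{f_k}(X_{k+1},X_k)+\mathbb E D_{f_k}(X_k,x^k).$$

Hence (ii) $\le$ (iii).

Finally, suppose (ii) is finite, and let $G(x)\ge0$ be the supremum over martingales starting at $x$. Let $x=\theta x_1+(1-\theta)x_2$. Take a first step to $x_1$ or $x_2$, labelled $f$, and continue almost optimally. This gives

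$$G(x)+f(x)\ge\theta[G(x_1)+f(x_1)]+(1-\theta)[G(x_2)+f(x_2)].$$

Thus $-G-f$ is convex on $S$ for every $f\in\mathcal F$. The lower semicontinuous extension of $-G$ to $K$ dominates $\mathcal F$, and its range is at most (ii). □

The last step is the extremal-function argument of Pisier [18] and Burkholder [6], used for online learning in [10, 20]. The theorem shows that domination is necessary for (2.4), and that no method improves on the constants available to the MSGP. Note that (iii) allows arbitrary $p^k$, not only projections onto sets with a common point.

## 4. Lifting a scal distance to a convex body

Let $\mathcal L$ be the compact set of affine functions $\ell$ with $|\ell|\le1$ on $K$, and let $a_\ell$ be the gradient of $\ell$. The vectors $a_\ell$ form a symmetric convex body. By John's theorem [12] we may choose linear coordinates so that

$$|a_\ell|\le1\quad(\ell\in\mathcal L),\qquad \sum_\ell w^0_\ell\,a_\ell a_\ell^T=\mathrm{Id},\qquad\sum_\ell w_\ell^0=J, \tag{4.1}$$

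for some finitely supported weights $w_\ell^0\ge0$.

**Definition 4.1.** *Let $f$ be even and smooth near $[-1,1]$, with $f(0)=0$ and $\psi=f''>0$. We call $f$ liftable if*

$$f'\psi=\tau(1/\psi)\,\psi'\quad\text{on }[-1,1] \tag{4.2}$$

*for some $C^1$ function $\tau:(0,\infty)\to(0,\infty)$ that is nondecreasing and convex, and whose elasticity $\gamma\tau'(\gamma)/\tau(\gamma)$ is nonincreasing.*

By (4.2), $\psi$ is increasing on $[0,1]$. Define

$$Q_f(x,v)=\max_{\ell\in\mathcal L}f''(\ell(x))\langle a_\ell,v\rangle^2 .$$

**Theorem 4.1.** *If $f$ is liftable, there is a continuous convex function $h_f$ on $K$ such that $0\le h_f\le Jf(1)$ and, for $x\in K$, $z\in S$ and $v=x-z$,*

$$D_{h_f}(x,z)\ge\int_0^1(1-t)\,Q_f(z+tv,v)\,dt. \tag{4.3}$$

*In particular, $h_f$ dominates $\{f\circ\ell:\ell\in\mathcal L\}$.*

**Proof.** *Auxiliary functions.* Let $T(\gamma)=\int_0^\gamma\tau$, let $\Gamma$ be the inverse of $T$, and put

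$$P(\sigma)=\Gamma(\sigma)\,\tau(\Gamma(\sigma)),\qquad q(t)=T(1/\psi(t)).$$

Let $\eta$ be a primitive of $1/\Gamma$ on $(0,\infty)$, with $\eta(0)$ defined as a limit, possibly $-\infty$. It is increasing and concave.

With $\gamma=\Gamma(\sigma)$ we have $\Gamma'=1/\tau(\gamma)$ and $P'=1+\gamma\tau'(\gamma)/\tau(\gamma)$. So $\Gamma$ and $P$ are increasing and concave, and both vanish at $0$. For a positive semidefinite matrix $\Sigma$ and $|a|\le1$, Jensen's inequality, with mass $1-|a|^2$ placed at $0$, gives

$$a^T\Gamma(\Sigma)a\le\Gamma(a^T\Sigma a),\qquad a^TP(\Sigma)a\le P(a^T\Sigma a). \tag{4.4}$$

From (4.2) we get $q'=-f'/\psi$ and $(q')^2/P(q)=f'\psi'/\psi^2$. Consequently

$$\eta(q(t))=\eta(q(0))-f(t),\qquad q''-\frac{(q')^2}{P(q)}=-1. \tag{4.5}$$

*Definition and range.* For $x\in K$ let

$$W(x)=\max\{\operatorname{tr}\eta(\Sigma):\ \Sigma\succeq0,\ a_\ell^T\Sigma a_\ell\le q(\ell(x))\text{ for all }\ell\in\mathcal L\}, \tag{4.6}$$

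and set $h_f=J\eta(q(0))-W$.

By (4.1), every feasible $\Sigma$ has trace at most $Jq(0)$. Hence the maximum is attained, and concavity gives $W\le J\eta(q(0))$. The matrix $q(1)\mathrm{Id}$ is feasible, so $W\ge J\eta(q(1))$. By (4.5), $0\le h_f\le Jf(1)$.

Suppose $\theta\ge1$ and $q(\ell(x))\le\theta q(\ell(z))$ for all $\ell$. If $\Sigma$ is feasible at $x$, then $\Sigma/\theta$ is feasible at $z$. Since $\sigma\eta'(\sigma)\le\tau(\Gamma(\sigma))$ is bounded on $(0,Jq(0)]$, it follows that $W(z)\ge W(x)-C\log\theta$, with $C$ independent of $x$ and $z$. Thus $h_f$ is continuous.

*Optimality conditions.* Fix $x$ and a maximizer $\Sigma$. It is positive definite: otherwise, because $\eta'(0+)=\infty$, a small move towards $q(1)\mathrm{Id}$ would improve it. John's multiplier rule [12] provides finitely many active constraints $\ell_i$, with gradients $a_i$, and weights $w_i>0$ such that

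$$M:=\Gamma(\Sigma)^{-1}=\sum_iw_ia_ia_i^T,\qquad a_i^T\Sigma a_i=q_i . \tag{4.7}$$

Here and below $q_i,q_i',q_i''$ denote values at $\ell_i(x)$. The multiplier of the objective is nonzero because $q>0$ forces $a_i\ne0$.

*The second variation.* Let $v$ be such that $x\pm\epsilon v\in K$ for small $\epsilon$. Put

$$b_i=\langle a_i,v\rangle,\qquad u_i=-\frac{q_i'b_i}{P(q_i)},\qquad N=\sum_iw_iu_ia_ia_i^T,$$

and $\eta^*(m)=\max_\sigma(\eta(\sigma)-m\sigma)$ for $m>0$. For $\tilde M\succ0$ and $\tilde\Sigma\succeq0$, Jensen's inequality in an eigenbasis of $\tilde M$ gives

$$\operatorname{tr}\eta(\tilde\Sigma)\le\operatorname{tr}\eta^*(\tilde M)+\operatorname{tr}(\tilde M\tilde\Sigma).$$

Therefore, for small $|\epsilon|$,

$$W(x+\epsilon v)\le U(\epsilon):=\operatorname{tr}\eta^*(M+\epsilon N)+\sum_iw_i(1+\epsilon u_i)\,q(\ell_i(x)+\epsilon b_i),$$

with equality at $\epsilon=0$ by (4.7).

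Work in an eigenbasis of $\Sigma$, and let $\gamma_j$ be the eigenvalues of $M^{-1}$. We have $(\eta^*)'(m)=-T(1/m)$. The divided-difference formula for derivatives of matrix functions [2, chapter V] shows that the second derivative of the trace term at $0$ is

$$\sum_{j,k}\gamma_j\gamma_k\frac{T(\gamma_j)-T(\gamma_k)}{\gamma_j-\gamma_k}N_{jk}^2\le\sum_{j,k}\gamma_j\gamma_k\frac{\tau(\gamma_j)+\tau(\gamma_k)}2N_{jk}^2=\operatorname{tr}\big(P(\Sigma)NM^{-1}N\big).$$

The quotient means $\tau(\gamma_j)$ when $\gamma_j=\gamma_k$, and the inequality holds because $\tau$ is convex.

The block matrix $\sum_iw_i\binom{a_i}{u_ia_i}\binom{a_i}{u_ia_i}^T$ is positive semidefinite. Taking its Schur complement gives $NM^{-1}N\preceq\sum_iw_iu_i^2a_ia_i^T$. By (4.4) and (4.7), the last trace is thus at most $\sum_iw_iu_i^2P(q_i)$. Using (4.5), we obtain

$$U''(0)\le\sum_iw_i\big[u_i^2P(q_i)+2u_iq_i'b_i+q_i''b_i^2\big]=-\sum_iw_ib_i^2=-v^TMv .$$

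*Domination.* For every $\ell\in\mathcal L$, active or not, (4.4) gives

$$a_\ell^TM^{-1}a_\ell\le\Gamma(q(\ell(x)))=1/\psi(\ell(x)).$$

By the Cauchy–Schwarz inequality, $v^TMv\ge\psi(\ell(x))\langle a_\ell,v\rangle^2$. Hence

$$\liminf_{\epsilon\to0}\frac{h_f(x+\epsilon v)+h_f(x-\epsilon v)-2h_f(x)}{\epsilon^2}\ge Q_f(x,v).$$

By Schwarz's theorem, a continuous function with non-negative lower symmetric second derivative is convex. So on every segment in $K$, the function $h_f$ minus a second primitive of the continuous function $Q_f$ is convex. This proves both the convexity of $h_f$ and (4.3). □

**Example.** *For $0<r<1$ let*

$$g_r(t)=-\log\cos(\pi rt/2). \tag{4.8}$$

*Then $g_r''=(\pi r/2)^2e^{2g_r}$, so $g_r$ is liftable with $\tau=1/2$. Its lift is*

$$h_{g_r}(x)=-\tfrac12\max\{\log\det\Sigma:\ \Sigma\succ0,\ a_\ell^T\Sigma a_\ell\le\cos^2(\pi r\ell(x)/2)\text{ for all }\ell\in\mathcal L\},$$

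*which is jointly continuous in $r$ and $x$.*

## 5. An entropy for every convex body

Let

$$\varphi(t)=\tfrac12\big[(1+t)\log(1+t)+(1-t)\log(1-t)\big].$$

Then $\varphi(1)=\log2$, $\varphi''(t)=1/(1-t^2)$ and $FD(p,q)=D_\varphi(2p-1,2q-1)$. Theorem 4.1 does not apply to $\varphi$ itself. However, $\varphi$ is an exact positive combination of liftable functions.

**Lemma 5.1.** *There are a liftable function $f_*$ and a step function $c\ge0$ on $(0,1)$, equal to $1$ on $(1/3,1)$, such that*

$$\varphi(t)=f_*(t)+\int_0^1g_r(t)\,\frac{c(r)}{2r^2}\,dr,\qquad|t|\le1 . \tag{5.1}$$

The proof is in the appendix. We define

$$h_K=h_{f_*}+\int_0^1h_{g_r}\,\frac{c(r)}{2r^2}\,dr . \tag{5.2}$$

For positive semidefinite Hermitian matrices write

$$KL(X,Z)=\operatorname{tr}(X\log X-X\log Z+Z-X).$$

For diagonal matrices this is the Kullback–Leibler distance between non-negative vectors.

**Theorem 5.1.** *For every convex body $K\subset R^J$, the function $h=h_K$ is continuous, convex and steep, and*

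$$0\le h\le J\log2 .$$

*For all $x\in K$ and $z\in S$ it satisfies:*

*(i) $D_h(x,z)\ge FD(e(x),e(z))$ for every scalar measurement $e$;*

*(ii) $D_h(x,z)\ge2|Ax-Az|^2/\operatorname{diam}(AK)^2$ for every nonzero linear map $A$ into a Euclidean space;*

*(iii) $D_h(x,z)\ge\frac12KL(A(x),A(z))$ for every affine map $A$ from $K$ to the positive semidefinite Hermitian matrices, of any size, with trace at most one.*

*If $K$ is a box, no function of smaller range dominates all the distances in (i).*

**Proof.** The bounds follow from theorem 4.1 and (5.1) at $t=1$. Continuity follows by dominated convergence. By monotone convergence of difference quotients, the distance (2.1) commutes with the integral in (5.2). So (4.3) holds for $h$, with $Q_f$ replaced by

$$H=Q_{f_*}+\int_0^1Q_{g_r}\frac{c(r)}{2r^2}\,dr .$$

For nonconstant $\ell\in\mathcal L$ and $x\in S$, (5.1) gives $H(x,v)\ge\varphi''(\ell(x))\langle a_\ell,v\rangle^2$. Taking $\ell=2e-1$ proves (i). For (ii), use $\varphi''\ge1$ and $\ell=2\langle u,A\,\cdot\rangle/\operatorname{diam}(AK)+\text{const}$, where $u$ is a unit vector parallel to $Ax-Az$.

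At a boundary point $b$, choose a nonconstant $\ell\in\mathcal L$ with $\ell(b)=1$. Then $h-\varphi\circ\ell$ is convex, and $\varphi\circ\ell$ has directional derivative $-\infty$ from $b$ into $S$. Thus $h$ is steep.

On the box $[-1,1]^J$, consider the martingale that starts at $0$ and moves the coordinates, one at a time, to $\pm(1-\epsilon)$. Label the $j$th step by $\varphi(x_j)$. Theorem 3.1 gives the lower bound $J\varphi(1-\epsilon)$ for the range. Letting $\epsilon\to0$ proves the last assertion.

It remains to prove (iii). Appending the diagonal entry $1-\operatorname{tr}A$ can only increase the distance, so assume $\operatorname{tr}A=1$. After restricting to the common range of the matrices $A(x)$, $x\in S$, we may assume that they are positive definite. Fix $x\in S$ and $v$, and let $F$ be the second derivative of $\operatorname{tr}(A\log A)$ at $x$ in the direction $v$. It is enough to show that $F\le2H(x,v)$.

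Write $A(x+tv)=X+tV$, and let $(\cdot)_-$ denote the negative part. We use an identity of Frenkel [11], whose integral formula has been applied to convex bodies in [22]:

$$F=\int_0^\infty\operatorname{tr}\big[((X+s)^{-1}V)^2\big]ds=2\int_{-\infty}^\infty\operatorname{tr}(X+tV)_-\frac{dt}{|t|^3}. \tag{5.3}$$

To verify the second equality, let $\mu_j$ be the eigenvalues of $(X+s)^{-1}V$. By Sylvester's law of inertia, $X+s+tV$ has $\#\{j:1+t\mu_j<0\}$ negative eigenvalues. Integrating this count against $2\,dt/|t|^3$ gives $\sum_j\mu_j^2$. Integrating it in $s$ gives $\operatorname{tr}(X+tV)_-$.

Let $m(y)=\max_{\ell\in\mathcal L}\ell(y)\ge1$. For every orthogonal projection $\Pi$, the function $1-2\operatorname{tr}(\Pi A)$ belongs to $\mathcal L$. Hence

$$\operatorname{tr}(X+tV)_-\le\frac{m(x+tv)-1}2=\int_0^1\mathbf 1\{r\,m(x+tv)>1\}\,\frac{dr}{2r^2}.$$

If $r\,m(x+tv)>1$, then $|t|N_r>1$, where

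$$N_r=\max_{\ell\in\mathcal L}\frac{r|\langle a_\ell,v\rangle|}{1-r|\ell(x)|}.$$

So (5.3) gives

$$F\le\int_0^1N_r^2\,\frac{dr}{r^2}. \tag{5.4}$$

Put $\|v\|=\max_\ell|\langle a_\ell,v\rangle|$. Since $N_r\le r\|v\|/(1-r)$, the interval $r<1/3$ contributes at most $\frac12\|v\|^2$ to (5.4).

For $r>1/3$, apply $\sin^{-2}y\ge y^{-2}+\frac13$ with $y=\pi(1-r|\ell(x)|)/2$, which is at least $y_r:=\pi(1-r)/2$. This yields $Q_{g_r}\ge(1+y_r^2/3)N_r^2$. Also $Q_{g_r}\ge(\pi r/2)^2\|v\|^2$. Therefore

$$\int_{1/3}^1(Q_{g_r}-N_r^2)\frac{dr}{r^2}\ge\frac\pi2\|v\|^2\int_0^{\pi/3}\frac{y^2\,dy}{3+y^2}\ge0.15\|v\|^2,$$

where we bounded the integrand below by $y^2/3-y^4/9$. It follows that

$$F\le\int_{1/3}^1Q_{g_r}\frac{dr}{r^2}+0.35\|v\|^2 .$$

Every liftable $f$ satisfies $Q_f\ge f''(0)\|v\|^2$. In (5.1), the function $f_*$ and the terms with $r<1/3$ together have second derivative $1-\pi^2/12$ at $0$. Hence

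$$2H\ge\int_{1/3}^1Q_{g_r}\frac{dr}{r^2}+\Big(2-\frac{\pi^2}6\Big)\|v\|^2 .$$

Since $2-\pi^2/6>0.35$, we have $F\le2H$. □

Parts (ii) and (iii) cover, after scaling, the quadratic and weighted entropic distances in the examples of [7]. Thus one function serves for all of them, on any convex body on which they are defined.

**Remark.** For every $\epsilon>0$ there is a function, differentiable on $S$, that satisfies (i)–(iii) and has range at most $(1+\epsilon)J\log2$. Replace each $h_f$ in (5.2) by

$$(1+\epsilon)\,\mathbb E\,h_f((1-\delta)x+\delta Y),$$

with $Y$ uniform on $K$. Choose $\delta=\delta(f)>0$ so that $(1+\epsilon)(1-\delta)^2f''(s)\ge f''(t)$ whenever $s,t\in[-1,1]$ and $|s-t|\le2\delta$. Then (4.3) is preserved. The averages are differentiable because convex functions are differentiable almost everywhere.

## 6. Other scalar distances

Linear growth with the dimension is not special to the entropy. Let $\mathcal G$ be a nonempty set of convex functions, continuous on $[-1,1]$ and $C^2$ on $(-1,1)$. Write

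$$\Delta(\mathcal G,K)=\Delta(\{g\circ\ell:g\in\mathcal G,\ \ell\in\mathcal L\}),\qquad\Delta_1=\Delta(\mathcal G,[-1,1]).$$

**Theorem 6.1.** *For every such $\mathcal G$,*

$$J\Delta_1\le\sup_{K\subset R^J}\Delta(\mathcal G,K)\le14\,J\Delta_1 .$$

*In particular, a dominating function exists on every convex body if and only if one exists on the interval.*

**Proof.** For the lower bound, take the box and run an almost optimal martingale for the interval in each coordinate in turn.

For the upper bound, assume $\Delta_1<\infty$. Let $\psi$ be the supremum of $(g\circ\alpha)''$ over $g\in\mathcal G$ and nonconstant affine maps $\alpha$ of $[-1,1]$ into itself. It is even. A dominating function $h_1$ on the interval satisfies $h_1''\ge\psi$ as measures. Considering $\frac12(h_1(1)+h_1(-1))-h_1(0)$, we find

$$\Lambda:=\int_0^1(1-t)\psi(t)\,dt\le\Delta_1 .$$

For $s<t$, compose $\alpha$ with the affine map that fixes $1$ and sends $s$ to $t$. This shows that $\omega(t)=(1-t)^2\psi(t)$ is nonincreasing on $(-1,1)$. By evenness, $(1+t)^2\psi(t)$ is nondecreasing. Hence $\psi$ is finite and continuous, $\omega(1-)=0$, and

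$$\Lambda\ge\omega(0)\int_0^1\frac{1-t}{(1+t)^2}\,dt=\omega(0)(1-\log2).$$

Let $\nu=-d\omega$ on $[0,1)$ and $r(s)=1/(2-s)$. For $|t|\le s$,

$$g_{r(s)}''(t)\ge(2-s-|t|)^{-2}\ge\tfrac14(1-|t|)^{-2}.$$

Therefore $\psi\le4\int g''_{r(s)}\,d\nu(s)$. By theorem 4.1, the function $4\int h_{g_{r(s)}}\,d\nu(s)$ dominates the family on $K$. Since $g_r(1)\le-\log(1-r)$, its range is at most

$$4J\int\log\frac2{1-s}\,d\nu(s)=4J\big(\omega(0)\log2+\Lambda\big)\le\frac{4J\Lambda}{1-\log2}\le14J\Delta_1 .\qquad\square$$

## 7. Reconstruction algorithms in a convex body

We now take $h=h_K$ in algorithm 2.1. By theorem 5.1(ii), $h$ is strongly convex, so $\xi^k$ determines $x^k$.

### 7.1. A row-action algorithm

Consider equations $e_i(x)=y_i$, where the $e_i$ are nonconstant scalar measurements and $0<y_i<1$. Every hyperplane that meets $S$ can be written in this way. The following is an analogue of the 'multiplicative algebraic reconstruction technique' (MART).

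**Algorithm 7.1.** *Let $\xi^0=0$. At step $k$ choose any index $i=i(k)$ and set*

$$\xi^{k+1}=\xi^k+\log\frac{y_i\,(1-e_i(x^k))}{(1-y_i)\,e_i(x^k)}\;\nabla e_i .$$

**Theorem 7.1.** *For any number of equations, any choice of indices, every $N$ and every $x\in K$,*

$$\sum_{k<N}FD\big(e_{i(k)}(x),e_{i(k)}(x^k)\big)\le J\log2+\sum_{k<N}FD\big(e_{i(k)}(x),y_{i(k)}\big). \tag{7.1}$$

*If the equations have a solution in $K$, then*

$$\sum_{k=0}^\infty FD\big(y_{i(k)},e_{i(k)}(x^k)\big)\le J\log2 . \tag{7.2}$$

*On the box, no rule that selects $x^k$ from the previously used data can guarantee a smaller constant in (7.2). For a finite consistent system used cyclically, $\{x^k\}$ converges to the solution in $K$ that minimizes $h_K$.*

**Proof.** Sum (2.3) with $d_k=FD(e_{i(k)}(\cdot),y_{i(k)})$ to get (7.1), and hence (7.2).

On $[0,1]^J$, take $e_j(x)=x_j$, and let the $y_j$ be independent and equally likely to be $\epsilon$ or $1-\epsilon$. In one pass, any rule has expected residual sum at least $J\,FD(\epsilon,\frac12)$. This tends to $J\log2$.

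For the last assertion we use a subsequence device of Boyle and Dykstra [3]. Let $\rho_k=|y_{i(k)}-e_{i(k)}(x^k)|$. Since $FD(p,q)\ge2(p-q)^2$, we have $\sum\rho_k^2<\infty$. For large $k$, therefore, $|\xi^{k+1}-\xi^k|=O(\rho_k)$. Thus $|\xi^k|=O(\sqrt k)$, and strong convexity gives $|x^{k+1}-x^k|=O(\rho_k)$.

Because the order is cyclic, $R_k=\max_i|y_i-e_i(x^k)|$ is also square summable. Along some subsequence, then, $\sqrt kR_k\to0$ and $x^k$ tends to a solution $x^*$.

Let $\hat x$ minimize $h_K$ over the solutions in $K$. As $\xi^k$ lies in the span of the $\nabla e_i$, we have $\langle\xi^k,\hat x-x^k\rangle=O(\sqrt kR_k)$. Along the subsequence,

$$\Phi_k(\hat x)\to h_K(\hat x)-h_K(x^*)\le0 .$$

By (2.3), the non-negative sequence $\{\Phi_k(\hat x)\}$ is nonincreasing, so it tends to zero. Strong convexity now gives $x^k\to\hat x$. □

### 7.2. A simultaneous algorithm

Let $A_1,\ldots,A_I$ be nonzero affine functions, non-negative on $K$, with $\sum_iA_i\le1$ on $K$. Let $y$ be a positive vector. The data need not be consistent.

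**Algorithm 7.2.** *Let $\xi^0=0$ and*

$$\xi^{k+1}=\xi^k+\frac12\sum_{i=1}^I\log\frac{y_i}{A_i(x^k)}\;\nabla A_i .$$

**Corollary 7.1.** *For every $k\ge1$,*

$$KL(A(x^k),y)-\min_{x\in K}KL(A(x),y)\le\frac{2J\log2}k .$$

**Proof.** By theorem 5.1(iii), we may use $d=\frac12KL(A(\cdot),y)$ in (2.3). The choice $x=x^k$ shows that $d(x^k)$ is nonincreasing. Now sum (2.3) with $x$ a minimizer. □

## 8. A martingale inequality in normed spaces

The dual form of theorem 5.1 is an exponential inequality. In the bounds of Pinelis [17], a smoothness constant of the norm enters the exponent. Here the norm is arbitrary and the exponent is that of the real line.

**Theorem 8.1.** *Let $M_0=0,M_1,\ldots,M_n$ be a martingale in a $J$-dimensional real normed space, with $\|M_k-M_{k-1}\|\le c_k$ for constants $c_k>0$. Then, for all $\beta,t>0$,*

$$\mathbb E\,e^{\beta\|M_n\|}\le2^J\prod_{k=1}^n\cosh(\beta c_k),\qquad \mathbb P\Big(\max_k\|M_k\|\ge t\Big)\le2^J\exp\Big(-\frac{t^2}{2\sum_kc_k^2}\Big).$$

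*The factor $2^J$ in the first inequality cannot be reduced.*

**Proof.** Let $K$ be the dual unit ball, and let $Z(\xi)=\max_{z\in K}(\langle\xi,z\rangle-h_K(z))$. Then $Z(0)\le0$ and $Z(\xi)\ge\|\xi\|-J\log2$.

Let $x\in S$ attain the maximum for $\xi$. For $\|a\|\le1$ put $e=(1+\langle a,\cdot\rangle)/2$. By theorem 5.1(i), for $s>0$,

$$Z(\xi+sa)-Z(\xi)\le\max_{0\le p\le1}\big[s(2p-1)-FD(p,e(x))\big]=\log\big(\cosh s+\langle a,x\rangle\sinh s\big).$$

Take $\xi=\beta M_{k-1}$, $a=(M_k-M_{k-1})/c_k$ and $s=\beta c_k$. Exponentiating and taking conditional expectations gives

$$\mathbb Ee^{Z(\beta M_k)}\le\cosh(\beta c_k)\,\mathbb Ee^{Z(\beta M_{k-1})}.$$

This proves the first inequality. The second follows from Doob's inequality and $\cosh s\le e^{s^2/2}$.

For sharpness, take $n=J$ steps in $\ell_1^J$, equal to the basis vectors with independent random signs, and let $\beta\to\infty$. □

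## 9. Summary

The multidistance method needs a dominating function, and the least range of such a function is exactly the best constant in (2.4). For the Fermi–Dirac distances of scalar measurements, this range is at most $J\log2$ on every convex body in $R^J$, with equality for the box. The bound does not depend on the shape of the constraint set or on the number of measurements.

Two questions remain open. We do not know whether the factor $\frac12$ in theorem 5.1(iii) can be removed. Also, our bounds count iterations only. Evaluating $h_K$ involves the convex programs (4.6), which may have infinitely many constraints, and we have not determined for which bodies this can be done efficiently.

## Appendix. Splitting the Fermi–Dirac entropy

We first give a test for liftability. Dots denote derivatives with respect to $u=t^2$.

**Lemma A.1.** *Let $f$ be even, with $f(0)=0$ and $f''(t)=p(t^2)$. Suppose $p(u)=\sum_{k\ge0}p_ku^k$ has positive coefficients and radius of convergence greater than one. If*

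$$E:=\frac{p\,\ddot p}{\dot p^2}\ge14,\qquad2\le R:=\frac{\dot p\,\dddot p}{\ddot p^2}\le\frac52$$

*on $[0,1]$, then $f$ is liftable.*

**Proof.** Write $f'(t)=t\chi(u)$, where $\chi=\sum p_ku^k/(2k+1)$. Equation (4.2) prescribes $\tau=\chi p/(2\dot p)$ at the point $\gamma=1/p$. Put

$$w=\frac{\dot\chi/\chi}{\dot p/p},\qquad\theta=\frac{\ddot\chi/\dot\chi}{\ddot p/\dot p}.$$

The ratios $1/(2k+1)$ of corresponding coefficients decrease, so $\chi/p$ and $\dot\chi/\dot p$ are decreasing. Hence $w,\theta\in[0,1]$.

Let $\partial=(p/\dot p)\,d/du=-d/d\log\gamma$. The elasticity of $\tau$ is

$$\kappa=-\partial\log\tau=E-1-w>1.$$

Differentiation gives $\partial E=E+(R-2)E^2$ and $\partial w=w(1-w-(1-\theta)E)$. Therefore

$$\partial\kappa=E+(R-2)E^2+w(1-\theta)E-w(1-w).$$

It follows that

$$0\le\partial\kappa\le2E+\tfrac12E^2\le(E-2)(E-3)\le\kappa(\kappa-1).$$

Thus $\kappa$ is nonincreasing in $\gamma$, and $\gamma^2\tau''/\tau=\kappa(\kappa-1)-\partial\kappa\ge0$.

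Extend $\tau$ outside $[1/p(1),1/p(0)]$ by keeping its elasticity constant on each side. The added pieces are powers with exponent greater than one, so the extension satisfies definition 4.1. □

**Proof of lemma 5.1.** Let $\lambda(s)=\sum_{n\text{ odd}}n^{-s}$. Then $1/\lambda(s)=\sum_{n\text{ odd}}\mu(n)n^{-s}$, where $\mu$ is the Möbius function. The product formula for the cosine, and the series for $\varphi$, give

$$g_r(t)=\sum_{k\ge1}\frac{\lambda(2k)}k(rt)^{2k},\qquad\varphi(t)=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)} .$$

We truncate the Möbius series, to keep the weights positive, and adjust two terms so that the remainder is liftable. Let $\alpha_n=\mu(n)$ for odd $n\le23$, let $\alpha_{10}=-0.004$ and $\alpha_{39}=-4.4$, and let all other $\alpha_n$ vanish. Define

$$c(r)=\sum_{n\le1/r}\frac{\alpha_n}n .$$

The partial sums exceed $0.11$ for $1\le n\le38$, and the final sum is $0.0021\ldots$. So $c>0$, and $c=1$ on $(1/3,1)$.

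Define $f_*$ by (5.1). Termwise integration gives $f_*''(t)=\sum_{k\ge0}p_kt^{2k}$, where, with $s=2k+2$,

$$p_k=1-\lambda(s)\sum_n\alpha_nn^{-s}=\lambda(s)\big[V(s)+0.004\cdot10^{-s}+4.4\cdot39^{-s}\big],$$

$$V(s)=\frac1{\lambda(s)}-\sum_{n\le23,\ n\text{ odd}}\frac{\mu(n)}{n^s}=\sum_{n\ge29,\ n\text{ odd}}\frac{\mu(n)}{n^s}.$$

The first four values follow from the closed forms of $\lambda(s)$. Each is correct to within one unit in the last digit shown.

| $k$ | $\lambda(s)$ | $V(s)$ | $p_k$ |
|---|---|---|---|
| 0 | $\pi^2/8$ | $-2.3210\times10^{-3}$ | $7.548\times10^{-4}$ |
| 1 | $\pi^4/96$ | $-1.8924\times10^{-6}$ | $4.155\times10^{-7}$ |
| 2 | $\pi^6/960$ | $-2.0246\times10^{-9}$ | $3.231\times10^{-9}$ |
| 3 | $17\pi^8/161280$ | $-2.35\times10^{-12}$ | $3.85\times10^{-11}$ |

For $s\ge10$ we have $|V(s)|\le28^{1-s}/(2s-2)$, and hence

$$|V(s)|+4.4\cdot39^{-s}\le6\times10^{-5}\cdot10^{-s}.$$

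So $0<p_k<0.0041\cdot10^{-2k-2}$ for $k\ge4$. Summing these bounds, we have throughout $[0,1]$

$$p\ge7.5\times10^{-4},\qquad4.15\le10^7\dot p\le4.23,$$

$$6.45\le10^9\ddot p\le6.71,\qquad2.30\le10^{10}\dddot p\le2.42 .$$

Consequently $E\ge27$ and $2.1\le R\le2.47$. By lemma A.1, $f_*$ is liftable. □
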